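# GiniCheck: Bounding the Coverage Error of Seed-Level Bootstrap Intervals for a Mean by the Dispersion of Their Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Gini elbow criterion of GraphBoot stops querying a network once the lengths of bootstrap confidence intervals vary little. We show that this dispersion controls coverage, provided that the estimator averages scores from independent seeds and that the seeds are the resampled units. Consider the percentile interval with $m$ seeds, $b$ replicates and a confidence level above $1-2/e\approx26.4\%$. If the scores have a finite mean, the coverage error is at most $C(g+m^{-1/2}+b^{-1/2})$, where $g$ is the population Gini index of the lengths and $C$ depends only on the level. The threshold on the level, the linear dependence on $g$ and the term $m^{-1/2}$ cannot be improved.

The index computed from finitely many runs gives a similar bound, with the median of the estimator as the target. For $b=\infty$ and scores that are not nearly constant, a bounded version of the index equals the expected Kolmogorov error of the bootstrap, up to constant factors and an additive $m^{-1/2}$. When individual nodes are resampled, as in GraphBoot, the index can tend to zero while a 95% interval covers only 70% of the time.

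**Index Terms**—Bootstrap, Gini index, calibration, snowball sampling, Berry–Esseen bound.

## 1 Introduction

GraphBoot, due to Akcora et al. [1], estimates the mean of a node feature from patches grown around random seeds and reports a percentile bootstrap interval. To decide how much data to query, its authors compute the Gini index of the interval lengths and look for the point where the index becomes low. They offer this as a measure of sampling variability and note that it does not address bias. Separately, they judge intervals by *calibration*, that is, by how close the coverage is to the nominal level.

We ask whether the first property implies the second. *If independent runs return intervals of nearly the same length, must those intervals be calibrated?*

There are reasons to expect a negative answer. A length carries no information about location. Network features are often heavy-tailed, so a few nodes that are almost never sampled can move the mean far from a typical interval. Quantiles of discrete data can also be stable merely because of rounding.

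Nevertheless, the answer is positive for averages of independent seed scores, uniformly over networks, features and numbers of waves. Our contributions are as follows.

- At levels above $1-2/e$, and assuming only a finite mean, the coverage error is $O(g+m^{-1/2}+b^{-1/2})$ (Theorem 1).
- At every level and with no moment assumption, the index observed in finitely many runs bounds, with high probability, the coverage error for the median of the estimator (Theorem 2).
- For the exact bootstrap and scores that are not nearly constant, we determine a bounded version of the index up to constants and an additive $m^{-1/2}$. To that accuracy, it equals the error of the *entire* bootstrap distribution. We likewise determine $g$ under the assumptions of Theorem 1 (Theorem 3).
- We show that the threshold, the linear rate and the term $m^{-1/2}$ are sharp, and that the implication fails for node-level resampling.

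Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 contains the procedure, the theorems and their proofs. Section 5 tests the limits of the theorems, and Section 6 concludes.

## 2 Related Work

**Bootstrap of the mean.** The closest results are qualitative limit theorems. Raikov's theorem links asymptotic normality of a sum to stability of the sum of squares [2]. Giné and Zinn [3] and Hall [4] show, for a fixed population, that consistency of the bootstrap of the mean requires attraction to the normal law. Theorem 3 is a finite-sample, two-sided statement of this kind. It is uniform in the population and needs only one interquantile range.

Quantitative results bound approximation errors by moments or truncated moments of the unknown law, for Student's statistic [5], [6] and for the bootstrap [7]. Recent finite-$b$ coverage bounds contain a Kolmogorov-type term that depends on that law [8]. Our Lemma 3 belongs to this tradition and rests on an inequality of Chen and Shao [9]. The new part is the opposite direction (Lemmas 4 and 5), which bounds the truncated moments by the dispersion of the lengths. Our normalization is Huber's Proposal 2 [10], and our quantity $\Delta$ is a version of Klass's $K$-function [11], applied to squares.

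**Bootstrap diagnostics.** Beran [12] and Cavaliere et al. [13] diagnose failure by examining bootstrap distributions. Kleiner et al. [14] check the relative spread of interval widths across subsamples, and also compare the widths with an estimated ground truth. To our knowledge, no earlier work bounds coverage error by the spread alone.

**Snowball estimation.** Estimators that are unbiased on every graph are studied in [15], [16]. Those that average one score per seed can be used in our theorems.

## 3 Problem Statement and Preliminaries

**Seeds and scores.** Let $\mathcal G=(N,E,F)$ be a network with features $f_v$ and degrees $k_v$. Draw $m\ge2$ seeds uniformly with replacement, and grow a patch around each seed separately. A *score* is a number computed from one patch. The scores $X_1,\dots,X_m$ are independent with a common law $P$, and their average $\bar X$ estimates $\theta=\mathbb EX_1$. Our theorems allow $P$ to be any law on $\mathbb R$.

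**Intervals.** Fix $\alpha\in(0,1)$ and put $u_-=\alpha/2$, $u_+=1-\alpha/2$ and $z=\Phi^{-1}(u_+)$. The bootstrap confidence interval (BCI) runs between the order statistics of ranks $\lceil bu_\pm\rceil$ among $b$ resampled means. Thus
$$BCI=[q(U_-),q(U_+)],$$
where $q$ is the left-continuous quantile function of the resampled mean given the data, and $U_\pm$ are uniform order statistics independent of the data. For $b=\infty$ we set $U_\pm=u_\pm$.

We have $|\mathbb EU_\pm-u_\pm|\le1/b$ and $\operatorname{Var}U_\pm\le1/(4b)$. Call the levels *accurate* if both $|U_\pm-u_\pm|\le2b^{-1/2}$. By Chebyshev's inequality, this has probability at least $1/2$. Throughout,
$$\varepsilon=m^{-1/2}+b^{-1/2}.$$

**Calibration.** For a target $t$, let
$$\operatorname{err}(t)=|\Pr\{t<q(U_-)\}-\alpha/2|+|\Pr\{t>q(U_+)\}-\alpha/2|.$$
The coverage of $t$ differs from $1-\alpha$ by at most $\operatorname{err}(t)$.

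**Dispersion of lengths.** Let $L$ be $m$ times the length of the BCI. Primes denote an independent run with the same design. The Gini index and its bounded version are
$$g=\frac{\mathbb E|L-L'|}{2\,\mathbb EL},\qquad g^\circ=\mathbb E\,\kappa(L,L'),\qquad \kappa(x,y)=\frac{|x-y|}{x+y},$$
with $\kappa(0,0)=1$, and $g=1$ if $\mathbb EL=0$. For any integrable $L\ge0$,
$$g^\circ\le6g.\tag{1}$$
Indeed, if $\ell=\mathbb EL>0$, then $\kappa(L,L')\le|L-L'|/\ell+\mathbf 1\{L+L'<\ell\}$, and $\Pr\{L+L'<\ell\}\le2\mathbb E|L-\ell|/\ell\le4g$.

**Notation.** Let $\theta^\circ$ be any median of $\bar X$, and $H$ the law of $m(\bar X-\theta^\circ)$. Let $H^*$ be the conditional law of $m(\bar X^*-\bar X)$, where $\bar X^*$ is a resampled mean. Kolmogorov distance is written $\|\cdot\|$. Unless stated otherwise, positive constants $c,C$ and those implicit in $\asymp$ depend only on $\alpha$.

**Tools.** Besides the Berry–Esseen inequality, which holds with constant 1, we use two published bounds.

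*Chen–Shao* [9, Theorem 2.1]. Let $\xi_i$ be a centered function of $X_i$, with $\sum\mathbb E\xi_i^2=1$, and let $W=\sum\xi_i$. Let $T$ be a function of the sample, and $T_i$ a function of $(X_j)_{j\ne i}$. Then
$$\|\operatorname{law}(W+T)-\Phi\|\le6.1\sum_i\mathbb E|\xi_i|^3+\mathbb E|WT|+\sum_i\mathbb E|\xi_i(T-T_i)|.\tag{2}$$

*Kolmogorov–Rogozin* [17]. Suppose that a law gives mass at most $1-p$ to every closed interval of length $\ell$. Then a sum of $m$ independent draws from it lies in any such interval with probability at most $C/\sqrt{mp}$, where $C$ is absolute.

## 4 The GiniCheck Algorithm and Its Guarantees

Algorithm 1 computes the index of [1] across independent runs, with seeds as the resampled units.

```
input : network; score; seeds m; replicates b; runs R ≥ 2; level 1 − α
output: empirical Gini index ĝ
for r = 1 to R do
    draw m seeds and compute the score of each patch;
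    resample the m scores b times and form the BCI;
    L_r ← length of the BCI;
return ĝ = Σ_i Σ_j |L_i − L_j| / (2R Σ_i L_i), or 1 if all L_i = 0;
```
Algorithm 1: GiniCheck.

**Algorithmic complexity.** Once the scores are known, the cost is $O(Rb(m+\log b)+R^2)$.

**Example 1.** Let $p_d(v,s)$ be the $d$-step transition probability of the simple random walk, which stays put at isolated nodes. The weight-share score $\sum_vf_v\,p_d(v,s)$ (compare [16]) is determined by the $d$-wave patch of $s$ and the degrees of its nodes. Since $\sum_sp_d(v,s)=1$, its expectation is the feature mean on every network. For $d=1$ and a non-isolated seed, it is the sum of $f_v/k_v$ over the neighbors.

**Main results.** Call $P$ *regular* if it has no atom of mass at least $1-1/m$. Let $\chi(y)=\max\{-1,\min\{1,y\}\}$.

**Lemma 1.** *If $P$ is regular, there are $\mu\in\mathbb R$ and $a>0$ such that $\xi=\chi((X-\mu)/a)$ satisfies $\mathbb E\xi=0$ and $m\mathbb E\xi^2=1$.*

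*Proof.* The map $\mu\mapsto\mathbb E\chi((X-\mu)/a)$ is continuous and nonincreasing, with limits $1$ and $-1$. It therefore has zeros, and they stay bounded for $a$ in a compact subset of $(0,\infty)$. Two zeros give ordered variables with equal means, which must agree almost surely. So the second moment $h(a)$ at a zero is well defined, and it is continuous by dominated convergence.

As $a\to\infty$, $h(a)\le\frac12\mathbb E\min\{(X-X')^2/a^2,4\}\to0$. Also $h(a)\ge1-\sup_x\Pr\{|X-x|<a\}$, whose limit as $a\to0$ exceeds $1/m$. Hence $h$ takes the value $1/m$. □

Fix any such pair and put $Z=\xi^2$. Define $\Delta$ and $\tau$ by
$$m\,\mathbb E\min\{Z^2/\Delta^2,\ Z/\Delta\}=1,\qquad \tau=m\,\mathbb E\,(|X-\mu|/a-1)_+.\tag{3}$$
The left side of the first equation decreases strictly and continuously from $\infty$ to $0$, and is at most $1$ at $\Delta=1$. So there is a unique solution $\Delta\in(0,1]$. Informally, $\Delta$ measures the fluctuation of the clipped sum of squares, and $\tau$ the pull of rarely seen values on the mean.

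**Theorem 1** (A low Gini index implies calibration). *Let $\alpha<2/e$. For every $P$ with finite mean $\theta$, every $m\ge2$ and every $1\le b\le\infty$,*
$$\operatorname{err}(\theta)\le C(g+\varepsilon).$$

**Theorem 2** (Finitely many runs). *For every $\alpha\in(0,1)$ and all $P$, $m$ and $b$, we have $\operatorname{err}(\theta^\circ)\le C(g^\circ+\varepsilon)$. Moreover, for $\delta\in(0,1)$, the output of Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$\operatorname{err}(\theta^\circ)\le C\Big(\hat g+\varepsilon+\frac{\log(1/\delta)}{R}\Big).$$

**Theorem 3** (What the indices measure). *Let $b=\infty$ and let $P$ be regular. For every $\alpha\in(0,1)$,*
$$g^\circ+m^{-1/2}\ \asymp\ \mathbb E\|H^*-H\|+m^{-1/2}\ \asymp\ \Delta.$$
*If $\alpha<2/e$ and $P$ has a finite mean, then $g+m^{-1/2}\asymp\min\{1,\Delta+\tau\}$.*

**Normal approximation.** In Lemmas 2–5, $P$ is regular. By affine equivariance we take $\mu=0$ and $a=1$. Write $\xi_i=\chi(X_i)$, $Z_i=\xi_i^2$ and $W=\sum\xi_i$. Let $Q$ be the quantile function of $H^*$, so that $mq(u)=\sum X_i+Q(u)$. From (3),
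$$m\mathbb E[Z^2;Z\le\Delta]\le\Delta^2,\qquad m\mathbb E[Z;Z>\Delta]\le\Delta,\qquad m^{-1/2}\le m\mathbb E|\xi|^3\le2\Delta.\tag{4}$$
In the last chain, the lower bound is Jensen's inequality. For the upper bound, split at $Z=\Delta$ and apply Cauchy–Schwarz to the lower part. In particular, $\Omega=\{\max_i|X_i|\le1\}$ satisfies $\Pr(\Omega^c)\le m\Pr\{|X|>1\}\le2\Delta$.

Define
$$D=\Big|\sum_iZ_i-1\Big|+\sum_i|\xi_i|^3+\frac{1+|W|}{\sqrt m},$$
and let $D_i$ be $D$ with $\xi_i$ replaced by $0$. Splitting at $Z=\Delta$ gives $\mathbb E|\sum Z_i-1|\le3\Delta$. Hence
$$\mathbb ED\le9\Delta,\qquad|D-D_i|\le2Z_i+|\xi_i|/\sqrt m,\qquad\mathbb ED_i\le15\Delta.\tag{5}$$

**Lemma 2.** *(a) On $\Omega$, $\|H^*-\Phi\|\le CD$. Consequently there are $c_0,C_1$ such that, on $\Omega\cap\{D\le c_0\}$,*
$$|Q(u)-\Phi^{-1}(u)|\le C_1D\quad\text{for }u\in[\alpha/4,1-\alpha/4].\tag{6}$$
*(b) Suppose $|X_j|\le1$ for all $j\ne i$, and $m-\sqrt m\le n\le m$. Then the centered sum of $n$ draws from $(X_j)_{j\ne i}$ has a law within $CD_i$ of $\Phi$.*

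*Proof.* We may assume that $D$, respectively $D_i$, is small. In (a), we then have $W^2\le m\sum Z_i\le2m$, so $W^2/m\le2D$. The variance of $H^*$ is therefore $\sum Z_i-W^2/m=1+O(D)$. The third absolute central moments of the draws sum to at most $8\sum|\xi_i|^3$. The Berry–Esseen inequality gives the first claim, and (6) follows because $\Phi^{-1}$ is Lipschitz on $[\alpha/8,1-\alpha/8]$. Part (b) is the same computation on $m-1$ points, with an extra factor $n/(m-1)=1+O(m^{-1/2})$. □

**Lemma 3.** *For every $t$, $\operatorname{err}(t)\le C(\Delta+m|t|+1/b)$.*

*Proof.* We apply (2) with $T=\pm C_1D$ and $T_i=\pm C_1D_i$. Since $|W|\le|W-\xi_i|+1$, every function $\psi\ge0$ satisfies $\mathbb E[|W|\sum_i\psi(\xi_i)]\le2m\mathbb E\psi(\xi)$. Use this for $|\xi|^3$ and for $Z\mathbf 1\{Z>\Delta\}$, and use Cauchy–Schwarz for the centered sum of the $Z_i\mathbf 1\{Z_i\le\Delta\}$. With (4), this gives $\mathbb E|W|D\le C\Delta$. By (4) and (5), $\sum\mathbb E|\xi_i(D-D_i)|\le6\Delta$. So the laws of $W\pm C_1D$ are within $C\Delta$ of $\Phi$.

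Let $u\in[\alpha/4,1-\alpha/4]$. Outside an event of probability at most $C\Delta$, (6) gives
$$W-C_1D\le mq(u)-\Phi^{-1}(u)\le W+C_1D.$$
Hence $\Pr\{q(u)>t\}$ and $\Pr\{q(u)\ge t\}$ are within $C(\Delta+m|t|)$ of $u$. Finally, average over $U_\pm$, which leave this range with probability $O(1/b)$. □

**Why the lengths must fluctuate.** The next lemma is the main step. Its difficulty is that the error in (6) can be as large as the fluctuation we want to detect. We therefore look for special samples on which the interval widens by more than that error.

**Lemma 4.** *We have $\Delta\le C(g^\circ+\varepsilon)$ and $\Delta\le C(\mathbb E\|H^*-H^{*\prime}\|+\varepsilon)$.*

*Proof.* We choose constants $A,M,B,\Delta_0,K,\varepsilon_0$ in this order, each depending only on $\alpha$ and the earlier ones. Since $\Delta\le1$, we may assume $\varepsilon\le\varepsilon_0$ and $\Delta\ge2\varepsilon$. Then $m$ is large, and accurate levels are within $\Delta$ of $u_\pm$.

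*Step 1: A reduction for $\Delta\le\Delta_0$.* Call a sample *typical* if it lies in $\Omega\cap\{D\le36\Delta\}$. This has probability at least $1/2$. By Lemma 2, a typical sample with accurate levels has
$$L\le2z+C_2\Delta,\qquad H^*([-z,z])\ge1-\alpha-C_2\Delta.$$
Put $A=2C_2+3$. Call a sample *$s$-wide* if every closed interval of length $2z+s$ has $H^*$-mass at most $1-\alpha-s$.

Suppose that a sample is $s$-wide with $A\Delta\le s\le1$, and that its levels are accurate. The interval $[Q(U_-),Q(U_+)]$ has mass at least $1-\alpha-2\Delta>1-\alpha-s$, so $L>2z+s$. If the independent run is typical with accurate levels, it follows that $\kappa(L,L')\ge cs$ and $\|H^*-H^{*\prime}\|\ge s/4$.

It is thus enough to find a function $S$ of the sample, with values in $\{0\}\cup[A\Delta,1]$, such that
$$\mathbb ES\ge c\Delta,\quad\text{and the sample is $S$-wide whenever }S>0.\tag{7}$$

We use two Gaussian estimates. There is $c_1\in(0,1]$ such that, for $s,v\in[0,1]$, $\sigma^2\ge1+v$, and every interval $I$ of length $2z+s$ and midpoint $y$,
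$$\mathcal N(0,1)(I)\le1-\alpha+s-c_1\min\{y^2,1\},\qquad\mathcal N(0,\sigma^2)(I)\le1-\alpha+s-c_1v.\tag{8}$$
The first holds because $\Phi(y+z)-\Phi(y-z)$ is strictly decreasing in $|y|$ and has a negative second derivative at $0$. The second follows from the bound $2\Phi(z/\sigma)-1+s$.

Take $M\ge4$ and $M\Delta_0<1$. By (4), $m\Pr\{Z>M\Delta\}\le1/4$. Steps 2 and 3 prove (7) in two complementary cases.

*Step 2: One large score.* Suppose $m\mathbb E[Z;Z>M\Delta]\ge\Delta/2$. Consider the disjoint events
$$\mathcal E_i=\{Z_i>M\Delta\}\cap\{Z_j\le M\Delta\text{ for all }j\ne i,\ D_i\le60\Delta\}.$$
The second event in this intersection is independent of $X_i$, and by (5) it has probability at least $1/2$.

On $\mathcal E_i$, let $\bar x$ be the mean of the other scores. Then $|\bar x|\le120\Delta/\sqrt m\le|X_i|/2$, because $|X_i|\ge\Delta$. Let $\nu\sim\mathrm{Bin}(m,1/m)$ count the occurrences of index $i$ in a resample. Then $\Pr\{\nu>\sqrt m\}\le m^{-1/2}\le\Delta$. Given $\nu=n\le\sqrt m$, Lemma 2(b) puts the law of the resampled sum within $C\Delta$ of
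$$\mathcal N\big(nX_i+(m-n)\bar x,\ 1\big).$$

The centers for $n=0$ and $n=1$ are at least $|X_i|/2$ apart, and each of these values of $\nu$ has probability at least $1/4$. The midpoint of any interval is at least $|X_i|/4$ from one of the two centers. By (8), every interval of length $2z+s$ has mass at most
$$1-\alpha+s+C_3\Delta-c_1Z_i/64,$$
where $C_3$ does not depend on $M$.

Set $S=c_1Z_i/256$ on $\mathcal E_i$, and $S=0$ off these events. For $M$ large, $S\ge\max\{A,C_3\}\Delta$ on $\mathcal E_i$, so the sample is $S$-wide. Also $\mathbb ES\ge c_1\Delta/1024$, which gives (7).

*Step 3: Many moderate scores.* Suppose $m\mathbb E[Z;Z>M\Delta]<\Delta/2$. Then (3) gives
$$\Delta^2/2\le m\mathbb E[Z^2;Z\le M\Delta]\le M\Delta^2.$$
Condition on $\{\max_iZ_i\le M\Delta\}$, which has probability at least $3/4$, and mark conditional quantities with a tilde. The scores remain independent and identically distributed, each with density at most $2$ relative to $P$. They satisfy $X_i=\xi_i$ and $1-\Delta\le m\tilde{\mathbb E}Z\le1$.

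Put $\eta_i=(Z_i-\tilde{\mathbb E}Z)/\Delta$. Since $\Delta\ge2m^{-1/2}$,
$$-m^{-1/2}\le\eta_i\le M,\qquad1/4\le m\tilde{\mathbb E}\eta_i^2\le2M.$$
Let $B=2+(2A+80)/c_1$ and $\lambda=24(B+1)$, and take $m\ge\lambda^2$. We have $e^x\ge1+x+x^2/3$ for $x\ge-1$, and $e^x\le1+x+x^2e^{2\lambda M}/2$ for $x\le2\lambda M$. Therefore
$$\tilde{\mathbb E}e^{\lambda\sum\eta_i}\ge e^{\lambda^2/24}\ge2e^{\lambda B},\qquad\tilde{\mathbb E}e^{2\lambda\sum\eta_i}\le\exp(4\lambda^2Me^{2\lambda M}).$$
The Paley–Zygmund inequality gives $\widetilde\Pr\{\sum\eta_i\ge B\}\ge3p_0$, where $p_0>0$ depends only on $M$ and $B$.

The sum $\sum|\xi_i|^3$ has conditional mean at most $4\Delta$ and variance at most $m\tilde{\mathbb E}Z^3\le2M^2\Delta^3$. It therefore exceeds $5\Delta$ with probability at most $2M^2\Delta$, which is at most $p_0$ for small $\Delta_0$. Also $\widetilde\Pr\{W^2/m>\Delta\}\le2/(m\Delta)\le m^{-1/2}\le p_0$. So, with conditional probability at least $p_0$,
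$$\sigma^2:=\sum Z_i-W^2/m\ge1+(B-2)\Delta,\qquad\sum|\xi_i|^3\le5\Delta.$$

On this event, the Berry–Esseen inequality gives $\|H^*-\mathcal N(0,\sigma^2)\|\le40\Delta$. Take $B\Delta_0\le1$. By (8), every interval of length $2z+A\Delta$ has mass at most
$$1-\alpha+A\Delta-c_1(B-2)\Delta+80\Delta=1-\alpha-A\Delta.$$
Setting $S=A\Delta$ on this event and $S=0$ elsewhere gives (7).

*Step 4: The case $\Delta>\Delta_0$.* Call a sample *tight* if all $Z_i<1$ and $\sum Z_i\le2$. The first condition has probability at least $(1-1/m)^m\ge1/4$. Conditioning on it does not increase $\mathbb E\sum Z_i$, so a sample is tight with probability at least $1/8$. Put $r=4/\sqrt\alpha$. By Chebyshev's inequality, a tight sample has $H^*([-r,r])\ge1-\alpha/8$. Hence, for small $\varepsilon$ and any value of $\Delta$,
$$\Pr\{L\le2r\}\ge1/16.\tag{9}$$

Let $\zeta=\Delta_0/2$. Since $\Delta^2\le m\mathbb EZ^2\le\zeta^2+m\Pr\{|X|\ge\zeta\}$, we have $m\Pr\{|X|\ge\zeta\}\ge\zeta^2$. Call a sample *spread* if at least $K$ scores have $|X_i|\ge\zeta$ and at least $K$ have $|X_i|\le\zeta/4$. The first count stochastically dominates $\mathrm{Bin}(m,\zeta^2/m)$. The expected number of scores with $|X_i|>\zeta/4$ is at most $16/\zeta^2$. So, for fixed $K$ and large $m$, a sample is spread with probability at least $c$.

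In a spread sample, every interval of length $\zeta/2$ misses at least $K$ scores. By the Kolmogorov–Rogozin inequality, every interval of length $4r$ has $H^*$-mass at most $C(8r/\zeta+1)/\sqrt K$. Choose $K$ so that this is at most $(1-\alpha)/4$. With accurate levels, we then have $L>4r$.

A spread run and an independent tight run, both with accurate levels, give $\kappa(L,L')\ge1/3$ and $\|H^*-H^{*\prime}\|\ge1/4$. Both expectations are therefore at least $c\ge c\Delta$. □

**Why unseen nodes affect the index.** A rare value moves the mean in proportion to its size. At levels above $1-2/e$, it moves the expected length in the same proportion.

**Lemma 5.** *If $\alpha<2/e$ and $P$ has a finite mean, then $\min\{1,\tau\}\le C(g+\Delta+\varepsilon)$.*

*Proof.* We may assume that $\Delta$ and $\varepsilon$ are small. Put $\gamma=(1/e-\alpha/2)/4$ and $r'=\sqrt{8/\gamma}$. Consider the disjoint events
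$$\mathcal F_i=\{|X_i|>1\}\cap\Big\{\max_{j\ne i}|X_j|\le1,\ \sum_{j\ne i}Z_j+(W-\xi_i)^2\le8\Big\}.$$
The second event in this intersection is independent of $X_i$ and has probability at least $1/2$.

On $\mathcal F_i$, the resampled sum is $\nu X_i+V$, with $\nu$ as in Step 2. Given the data, $V$ has second moment at most $8$, so $|V|>r'$ with probability at most $\gamma$. For large $m$, both $\{\nu=0\}$ and $\{\nu\ge1\}$ have probability at least $\alpha/2+3\gamma$.

If $X_i>0$, the resampled sum thus lies in each of $(-\infty,r']$ and $[X_i-r',\infty)$ with probability at least $\alpha/2+2\gamma$. The case $X_i<0$ is symmetric. With accurate levels, it follows that $L\ge|X_i|-2r'$. Hence
$$J:=\mathbb E(L-2r)_+\ge\tfrac m4\,\mathbb E(|X|-2r-2r')_+\ge\tau/4-C\Delta.$$
By (9), $\mathbb E|L-L'|\ge J/8$, while $\mathbb EL\le2r+J$. So $g\ge J/(32r+16J)\ge c\min\{1,J\}$. □

*Proof of Theorems 1 and 2.* If $P$ is not regular, all scores coincide with probability at least $1/4$. Then $g^\circ\ge1/4$, and by (1) the bounds in terms of $g$ and $g^\circ$ are trivial.

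Let $P$ be regular. Since $m|\theta|=m|\mathbb E(X-\xi)|\le\tau$, Lemma 3 gives
$$\operatorname{err}(\theta)\le C(\Delta+\min\{1,\tau\}+\varepsilon).$$
Lemmas 4 and 5, together with (1), prove Theorem 1.

By (4), the law of $\sum X_i$ is within $4\Delta$ of $\Phi$. Thus $m|\theta^\circ|\le C\Delta$ when $\Delta$ is small. Lemma 3 gives $\operatorname{err}(\theta^\circ)\le C(\Delta+\varepsilon)$, which is trivial for larger $\Delta$. Lemma 4 now yields the first claim of Theorem 2.

For the second claim, let $\hat\kappa$ be the average of $\kappa(L_i,L_j)$ over $i\ne j$. Applying (1) to the empirical law of the lengths gives $\hat\kappa\le12\hat g$. Put $n=\lfloor R/2\rfloor$. As in [18], $\hat\kappa$ is an average of means of $n$ independent copies of $\kappa(L,L')$. Jensen's inequality gives
$$\mathbb Ee^{-n\hat\kappa}\le\big(\mathbb Ee^{-\kappa(L,L')}\big)^n\le e^{-ng^\circ/2}.$$
By Markov's inequality, $g^\circ\le2\hat\kappa+2\log(1/\delta)/n$ with probability at least $1-\delta$. □

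*Proof of Theorem 3.* The lower bounds follow from Lemmas 4 and 5, from (1), and from $\mathbb E\|H^*-H^{*\prime}\|\le2\mathbb E\|H^*-H\|$.

For the upper bounds, recall that $m^{-1/2}\le2\Delta$. Lemma 2 and (5) give $\mathbb E\|H^*-\Phi\|\le C\Delta$, and the preceding proof gives $\|H-\Phi\|\le C\Delta$. This bounds the Kolmogorov error.

By (6), $\mathbb E\min\{1,|L-2z|\}\le C\Delta$. Since
$$\kappa(L,L')\le C\min\{1,|L-2z|\}+C\min\{1,|L'-2z|\},$$
we get $g^\circ\le C\Delta$.

Finally, Chebyshev's inequality gives, for every sample,
$$L\le C\Big(\sum X_i^2\Big)^{1/2}.\tag{10}$$
The right side is at most $C(1+D+\sum(|X_i|-1)_+)$. Use this off $\Omega\cap\{D\le c_0\}$, and use (6) on that event. The result is $\mathbb E|L-2z|\le C(\Delta+\tau)$. Hence $g\le C(\Delta+\tau)$ when $\Delta+\tau$ is small, and $g\le1$ always. □

**Ratio estimators and power laws.** Theorem 1 transfers to Hájek-type estimators through their residuals, and Theorem 3 gives the shape of the elbow plot for heavy tails.

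**Corollary 1.** *Let $\alpha<2/e$. Suppose that each seed yields an integrable pair $(t_i,w_i)$ with $w_i>0$, and put $\rho=\mathbb Et_1/\mathbb Ew_1$. The seed-level percentile interval for $\sum t_i/\sum w_i$ has $\operatorname{err}(\rho)\le C(g_{\rm res}+\varepsilon)$, where $g_{\rm res}$ is the index $g$ for the scores $t_i-\rho w_i$.*

*Proof.* In each resample, the ratio minus $\rho$ has the same sign as the mean residual. Apply Theorem 1 to the residuals. □

**Corollary 2.** *Let $\alpha<2/e$ and $b=\infty$. If $P$ is fixed and $\Pr\{|X|>x\}\asymp x^{-\beta}$ for large $x$, with $2<\beta<4$, then $g\asymp m^{2/\beta-1}$ as $m\to\infty$. Here the constants also depend on $P$.*

*Proof.* Let $\sigma^2=\operatorname{Var}X$. Clipping reduces variance, so $a^2\le m\sigma^2$. Also $1/m\ge\min\{1,a^{-2}\}\inf_x\mathbb E\min\{(X-x)^2,1\}$, so $a^2\asymp m$. For large $m$, Markov's inequality gives $\Pr\{|X-\mu|>2\sigma\}\le1/4$, so $\mu$ stays bounded.

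Integrating the tail gives $m\mathbb E\min\{Z^2/t^2,Z/t\}\asymp m(a\sqrt t)^{-\beta}$ when $t\le1$ and $a\sqrt t$ is large. Hence $\Delta\asymp m^{2/\beta-1}$. Both $\tau\asymp m^{1-\beta/2}$ and $m^{-1/2}$ are of smaller order, so Theorem 3 gives the claim. □

## 5 Stress Tests

The following tests are calculations on constructed networks. Throughout, $b=\infty$ and $m\to\infty$. In Sections 5.1 and 5.2, the score is the feature of the seed itself.

### 5.1 Rare Nodes - The Threshold and the Linear Rate

Take $2m^4$ nodes. Two special nodes have feature $\theta m^4$, and the others are split equally between $+1$ and $-1$. The feature mean is $\theta$, and a run contains a special seed with probability at most $m^{-3}$. Given that it contains none, $L/\sqrt m$ tends to $2z$ in probability and is bounded by (10).

**The threshold is sharp.** Let $\alpha\ge2/e$ and $\theta=2$. Without a special seed, the BCI lies in $[-1,1]$, so the coverage tends to $0$.

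With exactly one special seed, let $\nu$ be its multiplicity in a resample. Then
$$\Pr\{\nu=0\}<1/e\le\alpha/2,\qquad\Pr\{\nu\le1\}\to2/e>1-\alpha/2.$$
Both endpoints therefore come from resamples with $\nu=1$, and $L\le2m$. Two or more special seeds occur with probability at most $m^{-6}$, and then $L\le3m^5$. Hence $\mathbb E|L/\sqrt m-2z|\to0$, and $g\to0$. Theorem 1 thus fails for every $\alpha\ge2/e$.

**The median cannot be replaced by the mean.** Keep $\theta=2$ and take any $\alpha$. Then $g^\circ\to0$, and $\hat g\to0$ in probability if $R=o(m^3)$, while the coverage of $\theta$ tends to $0$. So Theorem 2 fails with $\theta$ in place of $\theta^\circ$. This is an instance of the Bahadur–Savage obstruction [19].

**The linear rate is sharp.** Let $\theta=s/\sqrt m$ with $s\in(0,1]$ fixed. By the central limit theorem,
$$\operatorname{err}(\theta)\to\Phi(s-z)-\Phi(-s-z)\ge cs.$$
By (10), runs with special seeds contribute at most $Cs\sqrt m+o(1)$ to $\mathbb EL$, so $\limsup g\le Cs$. Letting $s\to0$ shows that $g$ in Theorem 1 cannot be replaced by a function that is $o(g)$.

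### 5.2 Binary Features - The Term $m^{-1/2}$

Let half the nodes have feature $1$ and half have feature $0$. Uspensky's estimate [20, Ch. VII] implies that, for $Y\sim\mathrm{Bin}(m,p)$, $\sigma^2=mp(1-p)\ge25$ and every integer $n$,
$$\Big|\Pr\{Y\le n\}-\Phi\Big(\frac{n+1/2-mp}{\sigma}\Big)\Big|\le C\Big(\frac{|1-2p|}{\sigma}+\frac1{\sigma^2}\Big).\tag{11}$$
For infinitely many even $m$, $z\sqrt m$ is at distance at least $1/2$ from every odd integer. For such $m$, let $2j+1$ be the least odd integer above $z\sqrt m$.

If $|\bar X-1/2|\le m^{-1/3}$, then (11) gives $H^*((-\infty,n])=\Phi((2n+1)/\sqrt m)+O(m^{-2/3})$. For large $m$, the BCI is then exactly $[\bar X-j/m,\bar X+j/m]$. The complementary event has probability at most $2e^{-2m^{1/3}}$ by [18], and $L\le m$ always. So $g$ decays faster than every power of $m$. However, (11) also gives
$$\Pr\{\theta>q(u_+)\}=\Phi(-(2j+1)/\sqrt m)+O(1/m)\le\alpha/2-cm^{-1/2}.$$
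The term $m^{-1/2}$ in Theorem 1 is therefore needed.

### 5.3 Homophily - Resampling Nodes

Take disjoint cliques of size $k+1$. Half of the cliques carry feature $+1$ on all their nodes, and the rest carry $-1$. Let $|N|/m^2\to\infty$, so that the seeds lie in distinct cliques with probability tending to one.

Run Algorithms 1 and 2 of [1] with one wave. The wave list holds $k$ copies of each seed's feature. With the weights of [1], a replicate is the average of the means of the two separately resampled lists. It has conditional mean $\bar X$ and conditional variance
$$(1-\bar X^2)\,\frac{1+1/k}{4m},$$
whereas $\bar X$ is unbiased with variance $(1+o(1))/m$.

By the central limit theorem and Chebyshev's inequality, $\sqrt m$ times the length is bounded and tends in probability to a positive constant. Hence $g\to0$. The coverage, however, tends to
$$2\Phi\Big(\tfrac z2\sqrt{1+1/k}\Big)-1,$$
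which is about $70\%$ for $k=9$ and a nominal level of $95\%$.

## 6 Conclusion

For averages of independent seed scores, the dispersion of percentile interval lengths bounds the coverage error, up to terms of order $m^{-1/2}$ and $b^{-1/2}$. The population Gini index does so for a finite mean exactly at levels above $1-2/e$. The index from finitely many runs does so, with high probability, for the median of the estimator at every level. The guarantee can fail when dependent nodes are resampled individually.

The constants produced by Lemma 4 are very large, so the theorems give rates and do not supply a practical cutoff for $\hat g$. We have not determined the best constants, or what the lengths of a ratio interval imply without passing to residuals.
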